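# Elastic Caching with Resizing Fees

Claude

*Autonomous unpublished manuscript*

## Abstract

In elastic caching, an online algorithm chooses both the size of its cache and the pages to keep in it, and pays for rent and for evictions. The known results assume that changing the size is free. We ask what happens when it is not. The fee may be any metric on the sizes under which a change costs at least as much as any change it contains. It is charged either in both directions or only when the cache grows.

We show that fees add a single term $\Lambda$ to the competitive ratio, where $\Lambda$ is an explicit parameter of the price list. Our results are: (a) a randomized $O(\log n+\Lambda)$-competitive algorithm for $n$ pages with arbitrary sizes and weights, (b) a deterministic $O(n+\Lambda)$-competitive algorithm when the space used is any monotone set function, (c) a deterministic $O(\Lambda)$-competitive algorithm when the space used is submodular, all integer sizes are available, and rent and fees are concave, and (d) a randomized lower bound of $\Omega(\Lambda)$ for every price list, for suitable pages and a suitable scaling of the rent.

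In particular, for identical pages and concave rent, where free resizing admits a ratio of 2, a flat fee makes the optimal worst-case ratio $\Theta(\log\log n)$. Waiving that fee for shrinking raises the ratio to $\Theta(\sqrt{\log n})$.

## 1 Introduction

A program that rents its cache faces two decisions: which pages to keep, and how much space to pay for. Classical paging studies the first. Gupta, Krishnaswamy, Kumar and Panigrahi [12] introduced *elastic caching* to study both. For an arbitrary monotone rent, they gave an $O(\log n)$-competitive randomized algorithm, which matches the lower bound for a fixed cache. For concave or submodular rent, they gave a deterministic 2-competitive algorithm.

These algorithms may change the size of the cache after every request, at no charge. But changing the size of a rented cache can involve starting machines and redistributing keys. Such costs have economies of scale: one large change is often much cheaper than many small ones. An algorithm must then guess how far the demand will move, and the only evidence it has comes from its own page faults. Do the guarantees for elastic caching survive?

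We use the following model. There are $n$ pages, and page $i$ has weight $w_i>0$. A set $A$ of pages occupies space $F(A)$, where the *footprint* $F$ is monotone and integer-valued, with $F(\emptyset)=0$. The main example is $F(A)=s(A):=\sum_{i\in A}s_i$, for page sizes $s_i$. The provider offers a finite set $K$ of positive integer cache sizes, the largest of which can hold any single page.

We start with $A_0=\emptyset$ and $k_0=\min K$. When page $i_t$ is requested at time $t$, the algorithm picks a size $k_t\in K$ and a set $A_t\ni i_t$ with $F(A_t)\le k_t$. It pays three costs:

- *Eviction cost:* the total weight of $A_{t-1}\setminus A_t$.
- *Rent:* $c(k_t)$, for a non-decreasing function $c:K\to\mathbb R_{\ge0}$.
- *Resizing fee:* We are given a metric $d$ on $K$ that is *monotone*, meaning that $d(x',y')\le d(x,y)$ whenever $x\le x'\le y'\le y$. With *two-way fees*, the algorithm pays $d(k_{t-1},k_t)$. With *growth-only fees*, it pays $d^+(k_{t-1},k_t)$, where $d^+(x,y)=d(x,y)$ if $y>x$ and $d^+(x,y)=0$ otherwise.

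We call $(K,c,d)$ the *price list*. The fee is *concave* if $d(x,y)=g(|x-y|)$ for a concave non-decreasing $g$ with $g(0)=0$. Flat fees, linear fees and their sums are all concave.

### 1.1 Our Results

Group the sizes into *levels* by the value of $\lceil\log_2c(\cdot)\rceil$, with the sizes of zero rent forming their own level. Let $m$ be the number of levels, and call the largest size of a level its *top*. The answer depends on two parameters.

- A *ladder* is an increasing sequence of sizes from distinct levels. Let $\nu$ be the largest length of a ladder $z_1<\dots<z_j$ with $d(z_1,z_j)\le 2\,d(z_i,z_{i+1})$ for all $i<j$. Thus $\nu$ counts the levels across which the fee is nearly flat.
- Let $\lambda(x,y)$ be the total $d$-length of the trip from $x$ to $y$ that stops at every top strictly between them. Let $\sigma:=\max_{x<y}\lambda(x,y)/d(x,y)$, with $\sigma:=1$ if $|K|=1$. Thus $\sigma$ is the largest discount for resizing in one step.

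We always have $1\le\nu,\sigma\le m$. A linear fee has $\nu\le3$ and $\sigma=1$, and a flat fee has $\nu=m$ and $\sigma\ge m-1$. Define

$$\Lambda:=\begin{cases}\log_2(\nu+1)&\text{for two-way fees,}\\ \sqrt\sigma&\text{for growth-only fees.}\end{cases}$$

All four theorems below hold for both kinds of fees.

**THEOREM 1.1. (MAIN THEOREM)** *For every price list, there is an $O(\log n+\Lambda)$-competitive randomized algorithm for pages with arbitrary sizes and weights.*

The same method applies to general footprints. With $c(k)=k$, these model the set-function costs of [12].

**THEOREM 1.2. (MONOTONE FOOTPRINTS)** *For every price list and every monotone footprint, there is an $O(n+\Lambda)$-competitive deterministic algorithm.*

When all costs have economies of scale, only the term $\Lambda$ remains.

**THEOREM 1.3. (CONCAVE PRICES)** *Suppose that $F$ is submodular, $K=\{1,\dots,S\}$ with $S=F([n])$, the rent is a non-negative, non-decreasing, concave function on $[0,S]$, and the fee is concave. Then there is an $O(\Lambda)$-competitive deterministic algorithm. Here $m\le\log_2S+2$, so the ratio is $O(\log\log S)$ for two-way fees and $O(\sqrt{\log S})$ for growth-only fees.*

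Next, we show that $\Lambda$ is the right parameter for each price list. Multiplying the rent by a power of two amounts to changing the length of a time step, and does not affect $\nu$ or $\sigma$.

**THEOREM 1.4. (LOWER BOUND)** *Fix a price list and a footprint such that every size in $K$ is the footprint of some set of pages. There are $w>0$ and a power of two $\tau>0$ such that, when all pages have weight $w$ and the rent is $\tau c$, every randomized algorithm has competitive ratio $\Omega(\Lambda)$.*

**COROLLARY 1.1.** *For $n$ pages of unit size and equal weight, the optimal randomized ratios, in the worst case over the weight and the price list, are as follows. In the first row $K=\{1,\dots,n\}$, and the upper bounds are deterministic.*

| | Free resizing [12] | Two-way fees | Growth-only fees |
|---|---|---|---|
| Concave rent and fees | $\Theta(1)$ | $\Theta(\log\log n)$ | $\Theta(\sqrt{\log n})$ |
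| Any price list with $K\subseteq\{1,\dots,n\}$ | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\sqrt n)$ |

The upper bounds follow from Theorems 1.1 and 1.3. The $\Omega(\log n)$ bound is that of ordinary paging [11], with $K=\{n-1\}$. The other three lower bounds follow from Theorem 1.4, with a flat fee and with $c(k)=k$ or $c(k)=2^k$.

So two-way fees preserve the $O(\log n)$ bound for pages of unit size. They do not preserve it for general sizes. With page sizes $1,2,\dots,2^{n-1}$, all cache sizes below $2^n$, rent $2^k$ and a flat two-way fee, Theorem 1.4 gives a lower bound of $\Omega(n)$.

### 1.2 Our Techniques

One could choose sizes with one competitive algorithm and evict with another, but the direct analysis multiplies their ratios. We instead let the two algorithms interact. A *sizer* proposes a size. While the pages do not fit, a *pager* moves toward evicting some of them, and the sizer pays a penalty that we call *pressure*. The eviction cost is at most $O(\log n)$ times the total pressure. To get an additive bound, we need a sizer whose pressure is within a *constant* factor of the optimum, even though its fees cannot be.

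Both of our sizers maintain a scale $r$, which is a guess for the cost of reaching the optimal solution's current size. In each stage, either the optimal solution pays $\Omega(r)$, or we correctly learn to double or halve $r$.

With two-way fees, a stage is a binary search that tolerates false answers, and this gives $\log\nu$. With growth-only fees, the optimal solution can slide down for free, so a search has no fixed target. The sizer instead jumps up and then sinks one level at a time. Sinking too slowly wastes rent, and sinking too quickly wastes fees. A metric that interpolates between $d$ and $\lambda$ balances the two losses at $\sqrt\sigma$.

### 1.3 Related Work

The closest work is [12]. Caching with linear rent was studied by Khare and Young [13] and by Kumar et al. [14]. Peserico [17] studied paging where the input dictates a varying cache size. Doron-Arad and Naor [10] studied monotone footprints with a fixed cache. We know of no earlier competitive analysis of elastic caching with resizing fees.

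Resizing has been studied without pages. For convex operating costs and linear fees, constant ratios are known [15, 4]. For flat fees and hard constraints, logarithmic ratios were obtained by Bar-Noy et al. [5] for bandwidth allocation and by Yi and Zhang [19] for tracking. These are the closest precedents for our two-way bounds. General algorithms for metrical task systems have ratio $2|K|-1$ [7], or $O(\log^2|K|)$ with randomization [8], and require symmetric fees. A square-root-logarithmic ratio also arises, for a different problem, in clairvoyant bin packing [2].

We borrow several tools. Our pagers adapt the primal-dual rule of Bansal et al. [3] and Young's Landlord rule [20]. We use the rounding of Adamaszek et al. [1], in the form given in [12]. Bounding service and movement costs separately comes from unfair task systems [6]. Our search combines searching with errors [18] and multiplicative weights [16]. Arguments in which the optimum either pays or reveals its location are familiar from convex body chasing [9].

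### 1.4 Preliminaries and Notation

Competitive ratios are at least 1, are measured against an oblivious adversary, and allow an additive constant independent of the requests. We make no claims about running time.

We round each positive rent up to a power of two, which changes the cost of any solution by a factor of at most 2. From now on, the sizes in a level have equal rent, and the rent at least doubles from each level to the next. For a size $z$ outside the lowest level, $z^\downarrow$ denotes the top of the next lower level.

Two simple facts will be used throughout. First, if $e$ is a monotone metric, then $e^+$ satisfies the directed triangle inequality. Second, $\lambda$ is a monotone metric. Indeed, shrinking a trip only deletes or shortens its steps, and inserting a stop cannot make a trip cheaper.

### 1.5 Roadmap

Section 2 reduces Theorems 1.1–1.3 to a game without pages. Sections 3 and 4 solve this game for two-way and growth-only fees, respectively. Section 5 proves Theorem 1.4.

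## 2 From Elastic Caching to Sizing

### 2.1 The Sizing Game

The game runs in continuous time. A sizer occupies a position $z\in K$, initially $k_0$, and pays fees to move. At each moment, it receives one of two signals:

- Under the *rent* signal, each position $y$ costs $c(y)$ per unit time.
- Under the *pressure* signal, each position $y\le z$ costs 1 per unit time, where $z$ is the sizer's current position. Positions above $z$ cost nothing.

Let $P$ be the total duration of pressure, and let $R$ and $M$ be the sizer's total rent and fees. For any trajectory $o$ starting at $k_0$, let $\mathrm{cost}(o)$ be its fees plus its payments under the same signals.

**THEOREM 2.1.** *For either kind of fee, there is a deterministic sizer such that, at every moment and for every trajectory $o$,*
$$P\le O(1)\cdot(\mathrm{cost}(o)+1)\qquad\text{and}\qquad R+M\le O(\Lambda)\cdot(\mathrm{cost}(o)+1).$$

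### 2.2 The Pagers

A pager keeps a *charge* $\Gamma_i\in[0,w_i]$ for each page. Initially $\Gamma_i=w_i$, and a request to page $i$ resets $\Gamma_i$ to 0. The pager has a deterministic test for whether it *fits* a size $z$. Once passed, this test stays passed until the next request. If the pager does not fit $z$, it can be *pressed* at $z$. It then raises the charges of pages other than $i_t$, at rates satisfying the following condition:

> $(\star)$ For every set $A^*\ni i_t$ with $F(A^*)\le z$, the pages outside $A^*$ are charged at total rate at least 1.

**LEMMA 2.1.** *Consider any feasible solution with sizes $k_t^*$. The total time, over all steps $t$, for which the pager is pressed at sizes $z\ge k_t^*$ is at most the eviction cost of that solution.*

*Proof.* By $(\star)$, this time is at most the charge placed on pages while they are outside the solution's cache. Page $i$ receives no charge before its first request. From one request to the next, or to the end of the input, it receives at most $w_i$. If it is outside the solution's cache at some time in such a period, then the solution paid $w_i$ to evict it in that period. ∎

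We use three pagers. In the first two, the cache is $A=\{i:\Gamma_i<w_i\}$, so the eviction cost is at most the total charge added.

**Monotone footprints.** The pager fits $z$ if $F(A)\le z$. When pressed, it charges each page of $A\setminus\{i_t\}$ at rate 1. A set $A^*$ as in $(\star)$ cannot contain $A$, so $(\star)$ holds. The eviction cost is at most $nP$.

**Submodular footprints.** The pager fits $z$ if $F(A)\le2z$. When pressed, it orders $A$ arbitrarily and lets $\gamma_i$ be the marginal footprint of page $i$ in this order. It charges each $i\in A\setminus\{i_t\}$ at rate $2\gamma_i/F(A)$. We have $\gamma(A)=F(A)$, and submodularity gives $\gamma(A\cap A^*)\le F(A^*)\le z<F(A)/2$. Hence $(\star)$ holds, and the eviction cost is at most $2P$.

**Additive footprints.** Define the fractional solution
$$x_i:=\frac{(n+1)^{\Gamma_i/w_i}-1}{n}\in[0,1].$$
The pager fits $z$ if $x$ satisfies the knapsack cover inequalities for $z$. That is, for every $\eta\subseteq[n]\setminus\{i_t\}$ with $\rho:=s(\eta)+s_{i_t}-z>0$,
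$$\sum_{i\in\eta}\min(s_i,\rho)\,x_i\ge\rho.\tag{2.1}$$

If $\eta$ violates (2.1) and contains a page $i$ with $x_i=1$, then $s_i<\rho$, and $\eta\setminus\{i\}$ also violates (2.1). So a pressed pager can choose a violating set $\eta$ in which every $x_i<1$. This set may be empty if $s_{i_t}>z$. The pager charges each $i\in\eta$ at rate $\min(s_i,\rho)/\rho$. It keeps $\eta$ until its inequality holds, some $x_i$ reaches 1, or $z$ changes.

A set $A^*$ as in $(\star)$ omits pages of $\eta$ of total size at least $\rho$, so $(\star)$ holds. Moreover, $\sum_iw_ix_i$ increases at rate
$$\ln(n+1)\sum_{i\in\eta}\frac{\min(s_i,\rho)}{\rho}\Big(x_i+\frac1n\Big)\le2\ln(n+1).$$
The total weighted movement of $x$, including resets, is therefore at most $4\ln(n+1)P+\sum_iw_i$. We round it using the following result.

**THEOREM 2.2.** ([1]; see [12, Section 2.3]) *Suppose that vectors $x_t\in[0,1]^n$ and sizes $k_t$ arrive online, where $x_{i_t,t}=0$ and $x_t$ satisfies (2.1) for $z=k_t$. Then one can maintain online random sets $A_t\ni i_t$ with $s(A_t)\le k_t$, at expected eviction cost $O(1)\sum_{t,i}w_i|x_{i,t}-x_{i,t-1}|$.*

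### 2.3 The Combined Algorithm

**Algorithm 2.1** SERVE$(t,i_t)$

1. Set $\Gamma_{i_t}\leftarrow0$.
2. Until the rent signal has lasted one unit of time in this step, do the following, where $z$ is the sizer's current position:
   - If the pager fits $z$, send the rent signal.
   - Otherwise, press the pager at $z$ and send the pressure signal.
3. Let $k_t$ be the smallest position at which the sizer received the rent signal in this step. Output $k_t$ and the pager's final cache, rounded by Theorem 2.2 in the additive case.

*Proof of Theorems 1.1–1.3.* Let $o$ sit at the optimal solution's size $k_t^*$ throughout step $t$. Then $o$ pays exactly that solution's fees and rent. By Lemma 2.1, its pressure payments are at most that solution's eviction cost. Hence $\mathrm{cost}(o)\le OPT$.

We first check that each step ends. By Theorem 2.1, $P$ and $M$ stay bounded. So the step has bounded duration, and the sizer moves up only finitely often. Since $K$ is finite, it also moves down only finitely often. While it stands still, the signal changes at most once in a step. Remark 3.1 below shows that the sizer then makes finitely many decisions.

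The pager fits $k_t$ at some moment of step $t$, and hence also at its end. The rent $c(k_t)$ is at most the sizer's rent in step $t$. The sizes $k_t$ form a subsequence of the sizer's positions, so our fees are at most $M$. By Theorem 2.1, rent and fees together cost $O(\Lambda)(OPT+1)$, and $P=O(OPT+1)$. The additive pager now gives Theorem 1.1, and the monotone pager gives Theorem 1.2.

For Theorem 1.3, use the submodular pager and rent the size $\min(2k_t,S)$. This size holds the pager's cache. By concavity, the rent and fees at most double, apart from one initial fee. Finally, $c(S)\le S\,c(1)$ gives the bound on $m$. ∎

## 3 A Sizer for Two-Way Fees

### 3.1 Stages and Scales

Both sizers run in *stages*. Each stage has a scale $r$, and the first has $r=1$. A stage ends either by *zooming out*, which doubles the scale, or by *zooming in*, which halves it.

In the next lemma, $\mu$ will be the cost of $o$ during a stage, and $\delta$ will measure how far the sizer is from $o$.

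**LEMMA 3.1.** *Associate a number $\mu\ge0$ with each completed stage. Let $\delta$ and $\delta'$ be the values, at the start of this stage and of the next, of a quantity that is initially 0. Suppose that every completed stage satisfies:*

(a) *$\delta'\le\delta+\mu+r$;*

(b) *if $\mu<r/8$ and the stage zooms out, then $\delta>r-\mu$ and $\delta'\le\delta+\mu$;*

(c) *if $\mu<r/8$ and the stage zooms in, then $\delta'\le r/4$.*

*Then the scales of all stages, including the current one, sum to at most $88\sum\mu+2$.*

*Proof.* Let $\Phi:=\max(r,\,4\delta-r)$, and let $\Phi'$ be its value for the next stage. We claim that
$$r/2+\Phi'-\Phi\le44\mu.\tag{3.1}$$
If $\mu\ge r/8$, then (a) gives $\Phi'\le\Phi+4\mu+9r/2$, and (3.1) follows. In case (b), we have $\Phi\ge4\delta-r>5r/2$, and so
$$\Phi'\le\max(2r,\ \Phi-r+4\mu)\le\Phi-r/2.$$
In case (c), $\Phi'=r/2\le\Phi-r/2$.

Now sum (3.1) over the completed stages. The initial potential is 1, and the final potential is at least the current scale. ∎

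**REMARK 3.1.** In both sizers, a completed stage that receives only one kind of signal zooms out. So if the signal changes finitely often, the scales are bounded away from zero. Since their sum is bounded, there are finitely many stages.

### 3.2 Searching at One Scale

**The Intuition.** Suppose that $o$ barely moves during a stage. Pressure at $z$ suggests that $o$ is above $z$. A large rent payment at $z$ suggests that $o$ is at a lower level. Either suggestion may be false, but only if $o$ pays as well. We can therefore locate $o$ by a binary search with few false answers. It suffices to locate it within distance $r/4$, so we search on a coarse grid.

**The Grid.** Each stage has a *center* $L$, initially $k_0$. By monotonicity, the ball $B:=\{y:d(L,y)\le r\}$ is an interval of $K$. We define $z_1<\dots<z_N$, from $z_1=\min B$ to $z_N=\max B$, as follows. Given $z_i<\max B$, let $y$ be the first size of $B$ above $z_i$ with $d(z_i,y)>r/8$. Let $z_{i+1}$ be the largest size of $B$ in the level of $y$. If there is no such $y$, let $z_{i+1}:=\max B$.

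By construction, every size $x$ satisfies
$$c(x)<c(z_{i+1})\quad\Longrightarrow\quad x\le z_i\ \text{ or }\ d(z_i,x)\le r/8.\tag{3.2}$$

**CLAIM 1.** $N\le\nu^4+2$.

*Proof.* The sizes $z_2,\dots,z_{N-1}$ are tops, so they form a ladder. Its consecutive distances exceed $r/8$, and its diameter is at most $2r$.

Suppose that a ladder has consecutive distances greater than $\gamma$. By the definition of $\nu$, any $\nu+1$ consecutive elements span more than $2\gamma$. So keeping every $\nu$-th element, starting with the first, gives consecutive distances greater than $2\gamma$. After four such thinnings of our ladder, the consecutive distances exceed $2r$, and at most one element remains. ∎

**The Formal Algorithm.** Let $\ell:=\lceil\log_2(\nu^4+2)\rceil\ge2$.

**Algorithm 3.1** TWOWAYSTAGE$(L,r)$

1. Build the grid. Set $U_j\leftarrow0$ and $D_j\leftarrow0$ for all $j\in[N]$.
2. While some index $j$ has both $U_j<\ell$ and $D_j<\ell$, play a *round*:
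   - Give each index $j$ weight $2^{-U_j-D_j}$. Choose $q$ so that the indices $j\le q$ and the indices $j\ge q$ each have at least half the weight. Move to $z_q$.
   - Stay until the pressure or the rent paid in this round reaches $r/\ell$.
   - In the first case, increment $U_j$ for all $j\le q$. In the second, increment $D_j$ for all $j\ge q$.
3. Let $i$ be the largest index with $U_i\ge\ell$, or 0 if there is none.
4. If $i\in\{0,N\}$, zoom out. Otherwise, set $L\leftarrow z_i$ and zoom in. In both cases, move to $L$.

**CLAIM 2.** *In a stage, the sizer pays at most $16r$ for pressure and rent, and at most $2r(8\ell+1)$ in fees.*

*Proof.* The total weight starts at $N\le2^\ell$, and each round multiplies it by at most $3/4$. A round starts only if some index has weight greater than $2^{-2\ell}$. So there are at most $1+3\ell/\log_2(4/3)\le8\ell$ rounds. Each round costs at most $2r/\ell$ in pressure and rent, and every move stays within $B$. ∎

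**LEMMA 3.2.** *Let $\mu$ be the cost of $o$ in a stage, and let $\delta:=d(L,o)$. Then conditions (a)–(c) of Lemma 3.1 hold.*

*Proof.* The trajectory $o$ moves by at most $\mu$. The center moves by at most $r$, and does not move when we zoom out. This gives (a) and the second part of (b).

Now suppose that $\mu<r/8$. Let $o_-$ and $o_+$ be the lowest and highest positions of $o$ in the stage, so that $d(o_-,o_+)\le\mu$. We make two observations.

- If $i\ge1$, then $o_+>z_i$. Otherwise, $o$ pays $r/\ell$ for pressure in each of the $U_i\ge\ell$ rounds counted by $U_i$, and $\mu\ge r$.
- If $i<N$, then $c(o_-)<c(z_{i+1})$. Indeed, the stopping rule gives $D_{i+1}\ge\ell$. If the inequality failed, $o$ would pay rent at least $r/\ell$ in each round counted by $D_{i+1}$.

If $i=N$, then $o_+\notin B$, and if $i=0$, then $o_-\notin B$. In both cases $\delta>r-\mu$, which completes (b).

Suppose that $0<i<N$. If $o_-\le z_i$, then $z_i$ lies between $o_-$ and $o_+$, and monotonicity gives $\delta'\le\mu$. Otherwise, (3.2) gives $d(z_i,o_-)\le r/8$, and so $\delta'\le r/8+\mu$. This proves (c). ∎

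Lemmas 3.1 and 3.2 give $\sum r\le88\,\mathrm{cost}(o)+2$. Together with Claim 2, this proves Theorem 2.1 for two-way fees.

## 4 A Sizer for Growth-Only Fees

**The Intuition.** Suppose that the sizer leaves $z$ for $z^\downarrow$ after paying rent about $d(z^\downarrow,z)/\sqrt\sigma$. A jump from $x$ up to $y$ then costs $d(x,y)$ immediately, and about $\lambda(x,y)/\sqrt\sigma$ in rent on the way back down. We can afford $\sqrt\sigma$ times the pressure that we have received. So the pressure needed to justify this jump is
$$e(x,y):=\frac{d(x,y)}{\sqrt\sigma}+\frac{\lambda(x,y)}{\sigma}.$$
The function $e$ is a monotone metric. Since $\lambda\le\sigma d$ and $\lambda(z^\downarrow,z)=d(z^\downarrow,z)$, it satisfies
$$e\le2d,\qquad d\le\sqrt\sigma\,e,\qquad\lambda\le\sigma e,\qquad e(z^\downarrow,z)\le\frac{2\,d(z^\downarrow,z)}{\sqrt\sigma}.\tag{4.1}$$

**The Formal Algorithm.** Besides its position $z$, the sizer keeps a counter $a$, initially 0. The counter records rent paid toward the next downward step, and it persists between stages.

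**Algorithm 4.1** GROWTHSTAGE$(r)$

1. *Jump.* If $a\le r$, set $a\leftarrow0$ and move to the largest size $u$ with $e^+(z,u)\le r$. Otherwise, do nothing.
2. *Hold.* Stay until the rent paid in this stage reaches $r$.
3. *Sink.* Add all further rent to $a$. Whenever $a$ reaches $e(z^\downarrow,z)$, move to $z^\downarrow$ and set $a\leftarrow0$. In the lowest level, stay in place and keep $a=0$.

The stage ends as soon as its total pressure reaches $r$. It zooms out if this happens during the hold, and zooms in otherwise.

Outside the lowest level, we always have $a\le e(z^\downarrow,z)$. For the analysis, we view the sizer as being partway from $z$ to $z^\downarrow$, and define
$$\delta:=\min\{\,a+e^+(z,o),\ \ e^+(z^\downarrow,o)\,\}.$$
The second term is omitted in the lowest level. Note that $\delta\ge e^+(z,o)$, with equality when $a=0$.

We measure the fees of $o$ by $e^+$, and let $\mu$ be the resulting cost of $o$ in a stage. By (4.1), $\sum\mu\le2\,\mathrm{cost}(o)$.

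**CLAIM 3.** *Over any period, $\delta$ increases by at most the cost of $o$ in that period, with fees measured by $e^+$.*

*Proof.* A move of $o$ increases $\delta$ by at most its fee, by the triangle inequality. A jump changes $\delta$ to $e^+(u,o)\le e^+(z,o)$, which is no increase.

Suppose that $a$ is growing, at rate $c(z)$. If $o\le z^\downarrow$, then $\delta$ stays at 0. Otherwise, $o$ pays rent at rate at least $c(z)$.

Finally, just before a downward step we have $a+e^+(z,o)=e(z^\downarrow,z)+e^+(z,o)\ge e^+(z^\downarrow,o)$. So $\delta=e^+(z^\downarrow,o)$, and the step leaves it unchanged. ∎

**LEMMA 4.1.** *Conditions (a)–(c) of Lemma 3.1 hold.*

*Proof.* Claim 3 gives $\delta'\le\delta+\mu$ for every stage. Suppose that $\mu<r/8$.

If the stage zooms out, the sizer received pressure $r$ at its holding position. Hence $o$ visited some size $y$ above that position. Let $z$ and $a$ be the values before the jump. We claim that
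$$\min\{\,a+e^+(z,y),\ e^+(z^\downarrow,y)\,\}>r.$$
If $a\le r$, then $y>u$, and both terms are at least $e(z,y)>r$. If $a>r$, then $y>z$, and both terms are at least $a$. By the triangle inequality, the left side is at most $\delta+\mu$. This proves (b).

If the stage zooms in, the sizer paid rent $r$ during the hold. Hence $o$ was at a lower level at some moment of the hold, and $\delta$ was 0 at that moment. By Claim 3, $\delta'\le\mu$. This proves (c). ∎

Lemma 3.1 now gives $\sum r\le176\,\mathrm{cost}(o)+2$. It remains to bound the sizer's costs by this sum.

**LEMMA 4.2.** *We have $P\le\sum r$, $M\le\sqrt\sigma\sum r$, and $R\le\mathrm{cost}(o)+(2+2\sqrt\sigma)\sum r$.*

*Proof.* A stage has pressure at most $r$. It has at most one upward move, of $e$-length at most $r$. By (4.1), this gives the first two bounds.

Rent paid in the lowest level is also paid by $o$. The holds cost at most $\sum r$, and the counter values erased by jumps also total at most $\sum r$. All remaining rent was paid toward downward steps, the last of which may be unfinished.

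To bound it, let $H(z):=\lambda(k_0,z)$, which is initially 0. By (4.1), a jump increases $H$ by at most $\sigma r$. Since $k_0=\min K$, a step from $z$ to $z^\downarrow$ decreases $H$ by exactly $d(z^\downarrow,z)$. So the downward steps, including the unfinished one, have total $d$-length at most $\sigma\sum r$. By (4.1), the rent paid toward them is at most $2\sqrt\sigma\sum r$. ∎

This proves Theorem 2.1 for growth-only fees.

## 5 Lower Bounds

We now prove Theorem 1.4. By Yao's principle, it suffices to give a random input that is hard for every deterministic algorithm. The input consists of many independent *epochs*, so that initial moves and additive constants are negligible.

### 5.1 Two Gadgets

For each $z\in K$, fix a set $B_z$ with $F(B_z)=z$. Fix a page $i_0\in B_{\min K}$, which fits in every size. Each construction specifies a number $D>0$, and uses at most $2|K|$ of the following gadgets per epoch.

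- $\mathrm{PUSH}(z)$ makes $\lceil D/w\rceil$ passes over the pages of $B_z$. An algorithm whose size stays below $z$ evicts a page in every pass, and so pays at least $D$.
- $\mathrm{WAIT}(z,\theta)$, for $c(z)>0$ and $\theta>0$, requests $i_0$ for $\lceil\theta/(\tau c(z))\rceil$ steps. An algorithm that stays at or above the level of $z$ pays at least $\theta$. For small $\tau$, staying at size $y$ costs at most $2\theta\,c(y)/c(z)$.

Our offline solutions have size at least $z$ during each $\mathrm{PUSH}(z)$, and keep only the pages of the current gadget. So they evict at most $n$ pages per gadget. We first choose $w$ so that these evictions cost at most $D/2$ per epoch. We then choose $\tau$ small enough that the estimate for waits holds, and that the rent during pushes is at most $D/2$ per epoch. We call these two costs the *overhead*.

### 5.2 Two-Way Fees

Let $z_1<\dots<z_\nu$ be a ladder attaining $\nu$, and let $D:=d(z_1,z_\nu)$. Its consecutive distances are at least $D/2$. Let $h$ be the largest integer with $(h+1)2^h\le\nu$. We may assume that $h\ge1$, since otherwise $\Lambda=O(1)$. Define the *targets* $y_j:=z_{j(h+1)}$ for $j=1,\dots,2^h$.

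An epoch picks a uniformly random target and reveals it in $h$ tests. Each test splits the remaining targets into a lower and an upper half. Suppose that the lower half ends at $y_j$. Let $v:=y_{j+1}$, and let $u$ be the ladder element just below $v$. If the target is in the upper half, the test is $\mathrm{PUSH}(v)$. Otherwise, it is $\mathrm{WAIT}(u,D)$.

**LEMMA 5.1.** *The competitive ratio is at least $h/24=\Omega(\log\nu)$.*

*Proof.* Every size at most $u$ is at distance at least $D/2$ from every size at least $v$. So before a test, the algorithm is at distance at least $D/4$ from one of these two sets. With probability $1/2$, the test forces it to visit that set or pay $D$. Its expected cost per epoch is therefore at least $hD/8$.

The offline solution moves to the target at the start of the epoch, at cost at most $D$. In each wait, the rent of the target is at most $2^{-h}c(u)$. So the waits cost at most $2hD2^{-h}\le D$. With the overhead, the epoch costs at most $3D$. ∎

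### 5.3 Growth-Only Fees

We may assume that $\sigma\ge2$. Choose $x<y$ attaining $\sigma$, and let $D:=d(x,y)$. Let $x=z_0<z_1<\dots<z_h=y$ be the stops of the trip defining $\lambda(x,y)$, and let $f_i:=d(z_{i-1},z_i)$. Then $f_i\le D$ and $\sum_if_i=\sigma D$. The sizes $z_1,\dots,z_h$ lie in distinct levels. For $i\ge2$, every size above $z_{i-1}$ has rent at least $c(z_i)>0$.

Let $p:=1/\sqrt\sigma$. An epoch does the following for $i=h,h-1,\dots,2$. It issues $\mathrm{WAIT}(z_i,pf_i)$, and then, independently with probability $p$, it issues $\mathrm{PUSH}(z_i)$.

**LEMMA 5.2.** *The competitive ratio is at least $\sqrt\sigma/16$.*

*Proof.* If the algorithm stays above $z_{i-1}$ throughout the wait for $i$, it pays rent at least $pf_i$. Otherwise, with probability $p$, it must either grow back to at least $z_i$ or pay $D\ge f_i$ in evictions. In both cases, its expected cost for index $i$ is at least $pf_i$. Its expected cost per epoch is therefore at least $p(\sigma-1)D\ge\sqrt\sigma D/2$.

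The offline solution holds the size of the current or next push of the epoch, or $z_1$ if no push remains. It grows at most once per epoch, at cost at most $D$. Its expected rent in the wait for $i$ is at most
$$\frac{2pf_i}{c(z_i)}\Big(c(z_1)+p\sum_{j=2}^ic(z_j)\Big)\le2pD\,2^{1-i}+4p^2f_i.$$
These terms sum to at most $2pD+4p^2\sigma D\le6D$. With the overhead, the expected cost of the epoch is at most $8D$. ∎

Undoing the rounding of the rents loses a factor of at most 2 in Lemmas 5.1 and 5.2. This completes the proof of Theorem 1.4.
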